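\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\ra{\rightarrow}
\def\FF{{\cal F}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Optimal detection of a bump in a Poisson intensity or in a density
from the fewest order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sorted sample of size $n$, such as the arrival times of a Poisson process,
is to be tested for a bump of unknown location, width and height. Fast scan
statistics fix in advance the ranks of the order statistics that they read.
We ask how many order statistics are needed if each rank may depend on what
has been read before.

Consider a translation invariant class of bumps above the detection boundary
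whose smallest expected excess count $\Delta_n$ satisfies
$1\ll\Delta_n\ll\sqrt n$. We show that at a fixed level,
$(2+o(1))\,n\Delta_n^{-2}\log(1/\beta)$ order statistics are necessary and
sufficient for type II error $\beta$, where first $n\ra\infty$ and then
$\beta\ra0$. The bound is attained by a randomized `pruned scan', which keeps
its level in finite samples and runs in time proportional to this number.
When the margin above the boundary diverges slowly, the cost is of order
$n/\log^2n$ for the alternatives of Rivera and Walther~(2013). For bumps of
probability at least $h$, with $(\log n)/n\ll h\ll1$, it is of order
$1/(h\log(1/h))$, which is less than the number of disjoint positions of the
bump. Ranks fixed in advance attain the boundary for every diverging margin
only if their number is at least of order $\sqrt{\log(1/h)}/h$.
\end{abstract}

\section{Introduction and overview of results} \label{intro}

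Suppose that the events of a Poisson process on the line are recorded in the
order in which they occur. The intensity is an unknown multiple of a known
integrable function, except that it may be raised by a factor $r>1$ on an
unknown interval $I$. We condition on the number $n$ of events and transform
them with the baseline distribution function. This gives the order statistics
$X_{(1)}<\ldots<X_{(n)}$ of an i.i.d.\ sample with density
\begin{equation} \label{density}
f_{r,I}(x)=\frac{1+(r-1)1(x\in I)}{1+(r-1)|I|},\qquad x\in[0,1],
\end{equation}
and we wish to test $H_0:r=1$ against $r>1$. This is the cluster detection
problem of Loader~(1991) and Kulldorff~(1997). Minimax rates without
conditioning are given by Fromont et al.~(2021).

Rivera and Walther~(2013) attain optimal detection in (\ref{density}) by
evaluating a penalized scan on a sparse approximating set of intervals
$[X_{(j)},X_{(k)}]$. The part of their set that serves bumps of probability at
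least $h$ has of order $h^{-1}\log(1/h)$ intervals and
$h^{-1}\sqrt{\log(1/h)}$ endpoints. The whole set has of order $n$ intervals
and $n/\sqrt{\log n}$ endpoints. Related constructions are used by
Arias-Castro et al.~(2005), Walther~(2010), Chan and Walther~(2013), Sharpnack
and Arias-Castro~(2016) and Walther and Perry~(2022); see Walther~(2022) for a
review. These procedures examine every possible position of the bump at the
scale of the bump. So they take at least of order $1/h$ steps, and this may
seem unavoidable.

The set of Rivera and Walther depends on the data, but the ranks $j,k$ that
define it do not. Here we let the data choose the ranks as well, and we ask
how much of the sample an optimal test must read. A {\sl probe} returns the
order statistic of a chosen rank. A {\sl test with $q$ probes} makes at most
$q$ probes, one after the other. Each choice, and the final decision, may
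depend on the earlier answers and on independent randomization. Only the probed
observations need to be transformed. Throughout we assume that the sample is
stored in sorted order, as arrival times are. Our savings do not apply to data
that must first be sorted.

The answer depends on the bump through its expected excess count
$\Delta=n(F_{r,I}(I)-|I|)$, in the combination
\begin{equation} \label{rho}
\rho_n:=\Delta\sqrt{q/n}.
\end{equation}
Let $q\ra\infty$ and $q=o(n)$. We construct a {\sl pruned scan} that uses
about $q$ probes and $O(q)$ operations. Against every bump above the detection
boundary, its type II error is asymptotically at most
$2\exp(-(\rho_n-\gamma)_+^2/2)$ for a constant $\gamma$
(Theorem~\ref{power}). Conversely, if $|I|\ra0$ and $\Delta\ra\infty$, then
every level $\alpha$ test with $q$ probes has asymptotic type II error at least
$(1-\alpha)\exp(-\rho_n^2/2)$ at some position of the bump, however strong the
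evidence in the full sample (Theorem~\ref{lower}).

These bounds determine the order of the required number of probes, and its
leading constant as the type II error tends to zero
(Corollary~\ref{complexity}). For a fixed type II error and a slowly diverging
margin above the boundary, the order is $1/(h\log(1/h))$ if
$(\log n)/n\ll h\ll1$, and it is $n/\log^2n$ for the whole class of Rivera and
Walther. In both cases the running time improves on theirs by a squared
logarithm. The gain is due to the sequential choice of the ranks. Among ranks
fixed in advance, the order $h^{-1}\sqrt{\log(1/h)}$ cannot be lowered if every
diverging margin is to be covered (Theorem~\ref{fixed}).

The idea of searching from coarse to fine is well known. Neill and
Moore~(2004) prune a tree of overlapping regions, and Haupt et al.~(2011)
repeatedly discard locations that look like noise. Blanchard and Geman~(2005)
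and Meinshausen et al.~(2009) optimize the search within a given hierarchy of
tests, the latter with the explicit aim of maximal power at a given cost. The
closest result that we know is due to Kov\'acs et al.~(2020). Given the
cumulative sums of a Gaussian sequence, they find change points that are $nh$
apart with $O(\min(h^{-1}\log n,n))$ evaluations, provided that the signal
exceeds the minimax rate by a large constant factor. Our lower bound averages
a log likelihood ratio over the position of the signal. This device is used in
adaptive sensing by Arias-Castro~(2012) and Castro~(2014). There each
measurement carries fresh noise, while here all probes refer to one sample.
R\'acz and Schiffer~(2020) study adaptive probes of one random graph. We are
not aware of an earlier lower bound on the number of order statistics needed
to detect a bump.

\section{The pruned scan} \label{scan}

Put $N:=n+1$ and $X_{(0)}:=0$, and extend the order statistics to all integer
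ranks by $X_{(i+N)}:=X_{(i)}+1$. For a real interval of ranks $J=(u,v]$ with
$v-u\le N$ define
$$
k(J):=\lfloor v\rfloor-\lfloor u\rfloor,\qquad
x(J):=X_{(\lfloor v\rfloor)}-X_{(\lfloor u\rfloor)},\qquad
D(J):=k(J)-Nx(J).
$$
Thus $D(J)$ is the observed excess count, and it costs two probes. With
$\psi(x):=x-1-\log x$ let
$$
T(J):=\sqrt{2k(J)\,\psi\bigl(Nx(J)/k(J)\bigr)}\quad\mbox{if }D(J)>0,
\qquad T(J):=0\quad\mbox{otherwise}.
$$
This is the square root of twice the Poisson log likelihood ratio. For
$1\le g\le N$ set
$$
\ell_g:=\log\frac{eN}{g},\qquad \lam_g:=\min(\ell_g,g),\qquad
K_g:=\bigl\lceil128\sqrt{\lam_g}\,\bigr\rceil .
$$
To {\sl scan} an interval of ranks of length $g$ means to cut it into $K_g$
equal pieces and to reject $H_0$ if some union $J$ of consecutive pieces has
$T(J)>\sqrt{2\ell_g}+\kappa$. The penalty is that of D\"umbgen and
Spokoiny~(2001). The square root, the fineness of the pieces and the union
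bound below follow Rivera and Walther~(2013). The new element is the rule that
decides where to scan.

Fix an integer $q$ with $4\le q\le n$ and let $G:=N/q$. The {\sl scales} are
the numbers $g=2^tG$, $t\in\mathbb{Z}$, with $1\le g\le N/2$. Draw a shift $s$
uniformly between $0$ and the largest scale, independently of the data. The
{\sl windows} of length $g$ are those intervals
$$
(s+ig/2,\ s+ig/2+g],\qquad i\in\mathbb{Z},
$$
that meet $(0,N]$. There are at most $4N/g$ of them. The {\sl children} of a
window are the windows of half its length that it contains, so there are at
most three. The {\sl starting windows} are all windows of length at least $2G$,
together with the windows of length $G$ with $i$ even. Their endpoints lie in
$s+G\mathbb{Z}$, so by periodicity $q$ probes give $D$ for all of them.

The {\sl pruned scan} with parameters $\kappa,\gamma>0$ and $\eps\in(0,1)$
first scans $(0,N]$. It then goes through the scales from large to small, as
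long as there are windows to examine, with the following rules:
\begin{enumerate}
\item It computes $D(W)$ if $W$ is a starting window or a child of an open
window. Such a $W$ is declared {\sl open} if $D(W)\ge\gamma\sqrt G$.
\item It scans an open window $W$ of length $g$ if
$D(W)\ge\sqrt g\,\lam_g^{1/4}$.
\item It charges $6$ units for each open window and $K_g^2$ units for each scan
under rule 2, before doing the corresponding work. If the total charge exceeds
$\eps q$, then it stops and rejects $H_0$.
\end{enumerate}
If no rejection occurs, then $H_0$ is accepted.

The threshold in rule 1 is the same on all scales. A short window that contains
the bump has an excess near $\Delta$ whatever its length, whereas under $H_0$
the variance of $D(W)$ halves with each halving of $W$. Hence false leads die
out quickly. Rule 3 treats a long search as evidence against $H_0$, so the
length of the search needs to be analyzed only under $H_0$.

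We write $C$ for positive absolute constants that may change from line to line.
Probes, arithmetic operations and elementary functions have unit cost.

\begin{Proposition} \label{level}
The pruned scan always uses at most $(1+\eps)q+128$ probes and $O(q)$
operations. There is an absolute constant $C_0$ such that with
$\kappa=\sqrt{2\log(C_0/\alpha)}$ and $\gamma=C_0/\sqrt{\alpha\eps}$ it has
level $\alpha\in(0,1)$, for all $n$ and $q$.
\end{Proposition}

The first claim holds because there are $O(q)$ starting windows, and the charges
pay for the endpoints of all children and for all scans after the first.

For the level, let $\Gamma_k$ be the partial sums of i.i.d.\ standard
exponential variables. Under $H_0$, $Nx(J)$ has the law of
$N\Gamma_k/\Gamma_N=\Ex(\Gamma_k\,|\,\Gamma_k/\Gamma_N)$, where $k=k(J)$. By
Jensen's inequality its Laplace transform is at most that of $\Gamma_k$. So
Chernoff's bound gives $\Pr_0(Nx(J)\le ku)\le e^{-k\psi(u)}$ for $0<u\le1$;
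compare Proposition~2.1 in D\"umbgen~(1998). Since $\psi(u)\ge(1-u)^2/2$ for
these $u$, we get for $t>0$ and $k(J)\ge1$
\begin{equation} \label{tail}
\Pr_0\bigl(T(J)\ge t\bigr)\le e^{-t^2/2},\qquad
\Pr_0\bigl(D(J)\ge t\bigr)\le e^{-t^2/(2k(J))}.
\end{equation}
Condition on $s$ and let $\kappa\ge1$. Even if $(0,N]$ and all windows were
scanned, the probability that a scan rejects would be at most
\begin{equation} \label{boole}
128^2e^{-\kappa^2/2}+\sum_g\frac{4N}{g}K_g^2\,
e^{-(\sqrt{2\ell_g}+\kappa)^2/2}
\le Ce^{-\kappa^2/2}\Bigl(1+\sum_g\ell_ge^{-\sqrt{2\ell_g}}\Bigr)
\le Ce^{-\kappa^2/2},
\end{equation}
because the $\ell_g\ge1$ form an arithmetic progression with step $\log2$.

Next put $u_g:=\gamma^2G/g$. A window of length $g$ has $k(W)\le2g$. By
(\ref{tail}) its expected charge is at most
$$
6e^{-u_g/4}+K_g^2\exp\bigl(-\max(u_g,\sqrt{\lam_g})/4\bigr)\le Ce^{-u_g/8}.
$$
The $u_g$ form a geometric progression with ratio $2$, so the expected total
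charge is at most
$$
C\sum_g\frac Ng\,e^{-u_g/8}=\frac{Cq}{\gamma^2}\sum_gu_ge^{-u_g/8}
\le\frac{Cq}{\gamma^2}.
$$
By Markov's inequality rule 3 rejects with probability at most
$C/(\eps\gamma^2)$. This proves Proposition~\ref{level}.

From now on $\alpha$ is fixed and $\kappa,\gamma$ are as in
Proposition~\ref{level}. The constants in the definition were chosen to keep
the proofs short. We have not tuned them or examined them by simulation.

\section{Optimality} \label{optimality}

For an alternative (\ref{density}) with $r>1$ and $0<|I|<1$, which may depend
on $n$, write
\begin{gather*}
w:=|I|,\qquad p:=F_{r,I}(I),\qquad m:=np,\qquad \Delta=n(p-w),\\
L:=\log\frac ep,\qquad \lam:=\min(L,m),\qquad S:=\sqrt{2m\,\psi(w/p)}.
\end{gather*}
Its {\sl translates} are obtained by moving $I$ within $[0,1]$. We want to
detect the alternatives with
\begin{equation} \label{det}
S\ \ge\ \sqrt{2L}\,\Bigl(1+\frac{b_n}{\sqrt\lam}\Bigr),
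\end{equation}
where the margin $b_n\ra\infty$ may diverge arbitrarily slowly. The condition
of Rivera and Walther~(2013) is
\begin{equation} \label{RW}
\Delta/\sqrt m\ \ge\ \sqrt{2L}+b_n .
\end{equation}
It forces $m\ge2L$, and $S\ge\Delta/\sqrt m$, so it implies (\ref{det}) with
margin $b_n/\sqrt2$. We work with (\ref{det}) because (\ref{RW}) is not
necessary on the smallest scales. For example, (\ref{det}) allows $m$ to
diverge arbitrarily slowly if $I$ is short enough. A standard second moment
argument shows that (\ref{det}) describes the detection boundary when $p\ra0$:

\begin{Proposition} \label{boundary}
Suppose that $p\ra0$ and $S\le\sqrt{2L}\,(1-b_n/\sqrt\lam)$ with
$b_n\ra\infty$. Then every level $\alpha$ test based on the full sample has
power at most $\alpha+o(1)$ against some translate.
\end{Proposition}

The next two theorems describe the effect of a limited number of probes, with
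$\rho_n$ given by (\ref{rho}).

\begin{Theorem} \label{power}
Let $\eps$ be fixed, $q\ra\infty$ and $q=o(n)$. Uniformly over the alternatives
that satisfy (\ref{det}), the type II error of the pruned scan is at most
$$
2\exp\bigl(-\tfrac12(\rho_n-\gamma)_+^2\bigr)+o(1).
$$
\end{Theorem}

\begin{Theorem} \label{lower}
Let $q\ra\infty$ and consider alternatives with $w\ra0$ and $\Delta\ra\infty$.
Every level $\alpha$ test with $q$ probes has type II error at least
$$
(1-\alpha)\exp\bigl(-\tfrac12\rho_n^2\bigr)-o(1)
$$
against some translate. This remains true if each probe may ask either for an
order statistic or for the empirical distribution function at a chosen point.
\end{Theorem}

The pruned scan is not told $r$, $w$ or $\Delta$. So for a given $q$, one test
has asymptotic power one against all alternatives that satisfy (\ref{det}) and
$\rho_n\ra\infty$. Under the assumptions of Theorem~\ref{lower}, the condition
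$\rho_n\ra\infty$ is needed even by a test that knows $r$ and $w$.

The idea behind Theorem~\ref{lower} is as follows. The probes cut $[0,1]$ into
cells. If a cell of length $x$ contains the bump, then it carries
Kullback-Leibler information of about $\Delta^2/(2nx)$. It contains a uniformly
placed bump with probability about $x$. On average each cell is thus worth
$\Delta^2/(2n)$, wherever the test has put it.

For a class $\FF_n$ of alternatives let $q_n^*(\beta)$ be the smallest number of
probes with which a level $\alpha$ test can have type II error at most $\beta$
throughout $\FF_n$.

\begin{Corollary} \label{complexity}
Let $\FF_n$ be closed under translation, and let its members satisfy
(\ref{det}) with a common $b_n\ra\infty$. Suppose that
$\Delta_n:=\inf_{\FF_n}\Delta$ satisfies $\Delta_n\ra\infty$ and
$\Delta_n=o(\sqrt n)$. Then for $0<\beta<1-\alpha$
$$
2\log\frac{1-\alpha}{\beta}
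\le\liminf_n\frac{q_n^*(\beta)\Delta_n^2}{n}
\le\limsup_n\frac{q_n^*(\beta)\Delta_n^2}{n}
\le2\log\frac1\beta+C_\alpha\Bigl(\log\frac3\beta\Bigr)^{2/3},
$$
where $C_\alpha$ depends only on $\alpha$. In particular, as first
$n\ra\infty$ and then $\beta\ra0$:
\begin{enumerate}
\item[(a)] If $\FF_n$ consists of all alternatives with (\ref{det}) and
$p\ge h$, where $h\ra0$, $nh/\log n\ra\infty$ and
$b_n=o(\sqrt{\log(1/h)})$, then
$$
q_n^*(\beta)\ \sim\ \frac{\log(1/\beta)}{h\log(1/h)} .
$$
\item[(b)] If $\FF_n$ consists of all alternatives with (\ref{RW}), where
$b_n=o(\sqrt{\log n})$, then
$$
q_n^*(\beta)\ \sim\ \frac{n\log(1/\beta)}{2\log^2n} .
$$
\end{enumerate}
\end{Corollary}

The upper bound is attained by the pruned scan, and no test takes fewer steps
than probes. Hence the corollary also gives the order of the optimal running
time. For a fixed $\beta$ the two constants differ, and we do not determine the
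exact limit.

\section{Approximating sets with ranks fixed in advance} \label{nonadaptive}

We say that a test has {\sl fixed ranks} if the ranks that it probes are chosen
independently of the data, possibly at random. It may combine the answers in
any way. The penalized scan and the condensed average likelihood ratio of
Rivera and Walther~(2013) are such tests.

\begin{Theorem} \label{fixed}
Let $h\ra0$, $nh\ra\infty$ and $\lam_*:=\min(\log(e/h),nh)$. Let $\FF_n$ be the
class of alternatives with (\ref{det}) and $p\ge h$.
\begin{enumerate}
\item[(a)] There is a level $\alpha$ test with $O(\sqrt{\lam_*}/h)$ fixed ranks
whose power tends to one uniformly on $\FF_n$, for every $b_n\ra\infty$.
\item[(b)] If $q=o(\sqrt{\lam_*}/h)$, then there is a margin $b_n\ra\infty$
such that every level $\alpha$ test with $q$ fixed ranks has power at most
$\alpha+o(1)$ against some member of $\FF_n$.
\end{enumerate}
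\end{Theorem}

For $nh\gg\log n$, part (a) is essentially the result of Rivera and Walther.
Part (b) shows that the number of endpoints in their scan has the best possible
order among all tests with fixed ranks. In that range Theorem~\ref{power} gives
the same guarantee as (a) with any number $q=o(n)$ of sequential probes such
that $qh\log(1/h)\ra\infty$. Choosing the ranks sequentially therefore saves a
factor $\log^{3/2}(1/h)$, up to an arbitrarily slowly diverging factor.

\section{Proofs} \label{proofs}

We prove uniform statements along arbitrary sequences of alternatives and
tests, passing to subsequences where convenient. Under an alternative, $j$
denotes the number of observations to the left of $I$ and $M$ the number in
$I$. Then $M=m+O_p(\sqrt m)$. We put
$$
B:=(j,\,j+M+1]\subset(0,N],\qquad a:=(r-1)w.
$$
The integers in $B$ index the spacings that meet $I$.

\subsection{Preliminary results}

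\noindent{\bf 1.} The series of the logarithm gives
$y^2/2\le\psi(1-y)\le y^2/(2(1-y))$ for $0\le y<1$. Hence
\begin{equation} \label{SD}
\frac{\Delta^2}{m}\ \le\ S^2\ \le\ \frac{\Delta^2}{m-\Delta}.
\end{equation}
We will also use that $\psi(x)\le(x-1)^2$ for $x\ge1/2$.

\medskip
\noindent{\bf 2.} Let $\phi(t):=\sqrt{2\psi(e^{-t})}$ for $t\ge0$ and
$\phi(t):=0$ for $t<0$. Then $S=\sqrt m\,\phi(\log(p/w))$ and
$T=\sqrt k\,\phi(\log(k/(Nx)))$. For $t>0$ we have $\phi(t)\ge1-e^{-t}$, so
\begin{equation} \label{phi}
0\le\phi'(t)=\frac{1-e^{-t}}{\phi(t)}\le1,\qquad
t\le\phi(t)+\frac{\phi(t)^2}{2}.
\end{equation}
Further, $\phi(t)/t$ is decreasing on $(0,\infty)$, because its square is
$2\int_0^1(1-u)e^{-ut}du$. Since $p/w=r(1-p)+p$, concavity of the logarithm
gives
\begin{equation} \label{logr}
\log(p/w)\ge(1-p)\log r .
\end{equation}

\medskip
\noindent{\bf 3.} If (\ref{det}) holds and $m\ra\infty$, then
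\begin{equation} \label{z}
z:=\Delta/\sqrt m\ra\infty\qquad\mbox{and}\qquad z^2\ge\lam/4 .
\end{equation}
Indeed, $z^2\ge m/4$ if $\Delta\ge m/2$. Otherwise (\ref{SD}) and (\ref{det})
give $z^2\ge S^2/2\ge\max(L,b_n^2)$.

\begin{Lemma} \label{local}
Suppose that (\ref{det}) holds and $m\ra\infty$. Let $g$ be nonrandom with
$m\le g\le\min(32m,N)$. Let $W$ be an interval of length $g$ that is a function
of $(j,M,s)$ and contains $B$ with probability tending to one. Then the scan of
$W$ rejects with probability tending to one.
\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{local}:} We have $\ell_g\le L+1$ and
$\ell_g\ge\max(1,L-\log32)\ge L/5$, so $\lam_g\ge\max(1,\lam/5)$. The pieces of
$W$ have length at most $m/(4\sqrt{\lam_g})$. Let $J$ be the union of the pieces
that lie in $(j+1,j+M]$, and let $k=k(J)$. If $W\supset B$, then
$$
M-2-\frac{m}{2\sqrt{\lam_g}}\ \le\ k\ \le\ M .
$$
Thus $\sqrt{k/m}\ge1-O_p(\lam^{-1/2})$, and $\sqrt{k/m}\ge1/2$ with probability
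tending to one.

Given $(j,M,s)$, the observations in $I$ are uniform on $I$, so
$x(J)/w\sim\mbox{beta}(k,M+1-k)$. Chebyshev's inequality gives
$Nx(J)/k=(w/p)(1+O_p(m^{-1/2}))$. By (\ref{phi}) and (\ref{det}),
$$
T(J)\ \ge\ \sqrt{k/m}\;S-O_p(1)\ \ge\
\sqrt{2L}+\sqrt{2L/\lam}\,\bigl(b_n/2-O_p(1)\bigr).
$$
The claim follows since $L\ge\lam$ and $\sqrt{2\ell_g}\le\sqrt{2L}+1$.
$\hfill\Box$

\medskip
The next lemma is the usual truncated second moment argument.

\begin{Lemma} \label{second}
Let $\Lambda_\vartheta=dP_\vartheta/dP_0$ and let $\pi$ be a prior, all
depending on $n$. Suppose that $\Ex_0\Lambda_\vartheta\Lambda_{\vartheta'}\le1$
outside a set of pairs of $\pi\otimes\pi$-measure at most $\delta_n>0$. Suppose
also that $\delta_n\Lambda_\vartheta\ra0$ in probability when $\vartheta\sim\pi$
and the data follow $P_\vartheta$. Then the total variation distance between
$P_0$ and $\int P_\vartheta\,d\pi$ tends to zero.
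\end{Lemma}

\noindent{\bf Proof of Lemma~\ref{second}:} Choose $t_n=o(1/\delta_n)$ with
$\int P_\vartheta(\Lambda_\vartheta>t_n)\,d\pi\ra0$, and put
$\tilde\Lambda:=\int\Lambda_\vartheta1(\Lambda_\vartheta\le t_n)\,d\pi$. Then
$\Ex_0\tilde\Lambda\ra1$ and $\Ex_0\tilde\Lambda^2\le1+t_n\delta_n$. So
$\tilde\Lambda\ra1$ in $L^1(P_0)$. The same holds for
$\int\Lambda_\vartheta\,d\pi$, which is at least $\tilde\Lambda$ and has mean
one. $\hfill\Box$

\subsection{Proof of Proposition~\ref{boundary}}

Let $\pi$ be uniform on $\lfloor1/p\rfloor$ translates with disjoint intervals.
For two different ones,
$\Ex_0\Lambda_\vartheta\Lambda_{\vartheta'}=((1+2a)/(1+a)^2)^n\le1$. Under
$P_\vartheta$ the variable $\log\Lambda_\vartheta=M\log r-n\log(1+a)$ has mean
$$
\frac{S^2}{2}+n(1-p)\,\psi\Bigl(\frac{1-w}{1-p}\Bigr)
\ \le\ \frac{S^2}{2}+\frac{\Delta^2}{n(1-p)}
\ \le\ L-\frac{b_nL}{\sqrt\lam}+o(1),
$$
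since $\Delta^2/n\le pS^2\le2pL\ra0$. By (\ref{logr}) and (\ref{phi}) its
standard deviation is eventually at most
$\sqrt m\log r\le2S+S^2/\sqrt m\le5L/\sqrt\lam$. Hence
$\log\Lambda_\vartheta-L\ra-\infty$ in probability, and Lemma~\ref{second}
applies with $\delta_n=2p$. $\hfill\Box$

\subsection{Proof of Theorem~\ref{power}}

We may assume that $\rho_n\ra\rho\in(\gamma,\infty]$, as the bound is trivial
for $\rho\le\gamma$. Then $\Delta/\sqrt G\ra\rho$ and $G\ra\infty$, so
$m\ge\Delta\ra\infty$. If $m\ge N/32$, then the scan of $(0,N]$ rejects with
probability tending to one by Lemma~\ref{local}. So let $m<N/32$, and let $g^*$
be the scale in $(4m,8m]$. We work on the event $M+1\le2m$, whose probability
tends to one. On this event $B$ has length at most $g^*/2$.

We will choose, as a function of $(j,M,s)$, a chain of windows that contain $B$.
The chain begins with a starting window, passes from parent to child, and ends
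with a window $W^*$ of length $g^*$. Since $\lam_{g^*}\le8\lam$, (\ref{z}) shows
that $\Delta/3\ge\sqrt{g^*}\lam_{g^*}^{1/4}$ eventually. Suppose that
\begin{equation} \label{goal}
D(W)\ge\gamma\sqrt G\ \mbox{ for all $W$ in the chain,}\qquad
D(W^*)\ge\Delta/3 .
\end{equation}
Then the pruned scan either scans $W^*$ or rejects before doing so. By
Lemma~\ref{local} it remains to bound the probability that (\ref{goal}) fails.

\medskip
\noindent{\bf The excess in a window that contains $B$.} Put
$U_{(i)}:=F_{r,I}(X_{(i)})$ for $0\le i\le n$ and $U_{(i+N)}:=U_{(i)}+1$. For a
window $W=(u,v]$ let
$$
V(W):=U_{(\lfloor v\rfloor)}-U_{(\lfloor u\rfloor)},\qquad
\xi(W):=NV(W)-k(W).
$$
If $W\supset B$, then the arc from $X_{(\lfloor u\rfloor)}$ to
$X_{(\lfloor v\rfloor)}$ contains $I$. Off $I$ the density is $(1-p)/(1-w)$, so
$x(W)=w+(V(W)-p)(1-w)/(1-p)$. Therefore
\begin{equation} \label{excess}
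D(W)=N(p-w)\frac{1-V(W)}{1-p}-\xi(W)\ \ge\ \Delta\bigl(1-V(W)\bigr)-\xi(W).
\end{equation}

On each scale $g$ exactly two windows contain the point $j+1$, one with $i$
even and one with $i$ odd. Fix the parity, let $W=(u,v]$ be that window, and
write $\lfloor u\rfloor=j+1-k_-$ and $\lfloor v\rfloor=j+k_+$. Then
$k_-,k_+\ge1$ and $k_-+k_+=k+1$, where $k=k(W)$. Because $s$ is uniform modulo
$g$, the pair $(k_-,k_+)$ is independent of the data.

View the $U_{(i)}$ as $n$ uniform points on the circle together with the point
$0$. Then $V(W)$ is the length of the arc from the $k_-$th point to the left of
$F_{r,I}(\inf I)$ to the $k_+$th point to its right. Deleting the point $0$ can
only lengthen this arc. After the deletion its length has the
$\mbox{beta}(k+1,n-k)$ distribution, given $(k_-,k_+)$. Since $|k-g|\le1$, we
obtain $\xi(W)\le\xi'(W)$ for a variable $\xi'(W)$ with
\begin{equation} \label{noise}
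\Ex\,\xi'(W)^2\le4g,\qquad
\xi'(W)/\sqrt g\stackrel{d}{\ra}N(0,1)\ \mbox{ if $g\ra\infty$, $g=o(n)$.}
\end{equation}

\medskip
\noindent{\bf The case $\rho=\infty$.} Put $g_0:=\max(2G,g^*)$, which is
eventually at most $N/4$. Every interval of length at most $g/2$ that meets
$(0,N]$ lies in a window of length $g$. So we can choose $W^*\supset B$ and then
successive parents up to length $g_0$. The last of these is a starting window.
Summing (\ref{noise}) over the scales up to $g_0$ shows that
$\max\xi(W)\le O_p(\sqrt{g_0})$ along the chain. In particular all
$V(W)\le1/2$ with probability tending to one. By (\ref{z}) we have
$\Delta/\sqrt{g_0}\ra\infty$. Hence (\ref{excess}) gives
$D(W)\ge\Delta/3\ge\gamma\sqrt G$ along the chain, with probability tending to
one.

\medskip
\noindent{\bf The case $\rho<\infty$.} Now $m/G=\Delta^2/(Gz^2)\ra0$. Because of
the random shift, $B$ lies in a starting window $W_0$ of length $G$ with
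probability tending to one. If a window of length $g\ge2g^*$ contains $B$, then
so does one of its children, since $B$ has length at most $g/4$. This gives a
chain from $W_0$ to $W^*$. Along it $V(W)\le V(W_0)=o_p(1)$. Also
$\xi(W^*)\le O_p(\sqrt m)=o_p(\Delta)$. So the second part of (\ref{goal}) holds
with probability tending to one.

Fix $0<y<\rho-\gamma$. By (\ref{excess}), up to an event of vanishing
probability, the first part of (\ref{goal}) can fail only if $\xi(W)>y\sqrt G$
for some $W$ in the chain. We apply the union bound to $W_0$ and to the two
windows on each scale $2^{-t}G$, $t\ge1$, that contain $j+1$. By (\ref{noise})
the $t$th term is at most $8\cdot2^{-t}/y^2$, so we may pass to the limit term
by term. With $\bar\Phi$ the standard normal tail and $u:=e^{-y^2/2}$, the upper
limit of the failure probability is at most
$$
\bar\Phi(y)+2\sum_{t\ge1}\bar\Phi(2^{t/2}y)\ \le\ \frac u2+u^2+u^4+u^8+\ldots
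$$
This is at most $2u$ if $u\le1/2$, and for $u>1/2$ the bound $2u$ is trivial.
Now let $y\uparrow\rho-\gamma$. $\hfill\Box$

\subsection{Proof of Theorem~\ref{lower}}

We may assume that $\rho_n\ra\rho<\infty$. Then $\Delta=o(\sqrt n)$. From
$\Delta=na(1-w)/(1+a)$ we get
\begin{equation} \label{a}
na\sim\Delta\ra\infty,\qquad (q+1)na^2\ra\rho^2,\qquad qa\ra0 .
\end{equation}

Let ${\cal T}$ be the $\sigma$-field generated by the randomization of the test
and the answers to its probes. The probed order statistics and the probed
points cut $(0,1)$ into at most $q+1$ open cells $R$. The number $n_R$ of
observations in $R$ is ${\cal T}$-measurable, and $\sum_Rn_R\ge n-q$.

Under $H_0$ and given ${\cal T}$, the cells contain independent uniform samples
of sizes $n_R$. This follows by induction on the number of probes. A probe whose
answer is not yet known concerns a single cell, which is determined by the past.
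It reveals an order statistic of the uniform sample in that cell, or the number
of its points to the left of a given point. In either case, given the answer,
the points on the two sides form independent uniform samples.

For $\theta\in[0,1)$ let $I_\theta:=[\theta,\theta+w]$ modulo $1$, and let
$f_\theta:=(1+(a/w)1_{I_\theta})/(1+a)$. The likelihood ratio on ${\cal T}$ is
$$
\Lambda_\theta=\Ex_0\Bigl(\prod_{i=1}^nf_\theta(X_i)\,\Big|\,{\cal T}\Bigr)
\ \ge\ (1+a)^{-n}\prod_R\bigl(1+y_R(\theta)\bigr)^{n_R},\qquad
y_R(\theta):=\frac{a\,|I_\theta\cap R|}{w\,|R|},
$$
where we used $f_\theta\ge1/(1+a)$ at the probed observations. We have
$\int_0^1y_R\,d\theta=a$ and $0\le y_R\le a/|R|$, so
$\int_0^1y_R^2\,d\theta\le a^2/|R|$. The inequalities $\log(1+a)\le a$ and
$\log(1+y)\ge\max(0,y-y^2/2)$ now give
\begin{equation} \label{key}
-\int_0^1\log\Lambda_\theta\,d\theta\ \le\
qa+\sum_Rn_R\min\Bigl(a,\frac{a^2}{2|R|}\Bigr).
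\end{equation}

Fix $\delta\in(0,1)$. Call a cell {\sl crowded} if $n_R>na/2$ and
$n_R>(1+\delta)n|R|$. A cell that is not crowded contributes at most
$(1+\delta)na^2/2$ to the sum in (\ref{key}). The test may seek out crowded
cells, so we bound their contribution over all intervals at once. If a crowded
cell contains exactly $X_{(i)},\ldots,X_{(i+k)}$, then $k>na/2-1$ and for large
$n$
$$
X_{(i+k)}-X_{(i)}<\frac{k+1}{(1+\delta)n}\le\Bigl(1-\frac\delta2\Bigr)\frac kN .
$$
For given $i$ and $k$ this has probability at most $e^{-\delta^2k/8}$ by
(\ref{tail}). Since $na\ra\infty$,
$$
\Ex_0\Bigl(a\sum_{R\ {\rm crowded}}n_R\Bigr)\ \le\
na\sum_{k>na/2-1}(k+1)e^{-\delta^2k/8}\ \ra\ 0 .
$$
By (\ref{a}) the right side of (\ref{key}) is therefore at most
$(1+\delta)\rho^2/2+o_p(1)$ under $H_0$. Jensen's inequality yields
$$
\int_0^1\Lambda_\theta\,d\theta\ \ge\ e^{-(1+\delta)\rho^2/2}-o_p(1).
$$
The event ${\cal A}$ that the test accepts lies in ${\cal T}$ and has
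$\Pr_0({\cal A})\ge1-\alpha$. Hence
$$
\int_0^1\Pr_\theta({\cal A})\,d\theta
=\Ex_0\Bigl(1_{\cal A}\int_0^1\Lambda_\theta\,d\theta\Bigr)
\ \ge\ (1-\alpha)e^{-(1+\delta)\rho^2/2}-o(1).
$$
The values $\theta>1-w$, which do not give translates, contribute at most
$w\ra0$ to the integral. Since $\delta$ was arbitrary, the theorem follows.
$\hfill\Box$

\subsection{Proof of Corollary~\ref{complexity}}

Choose alternatives in $\FF_n$ with $\Delta\sim\Delta_n$. By (\ref{z}) they have
$m=o(\Delta^2)=o(n)$, so $w\ra0$. If $0<c<2\log((1-\alpha)/\beta)$, then
Theorem~\ref{lower} shows that $\lceil cn/\Delta_n^2\rceil$ probes are eventually
too few.

For the upper bound put $x:=\log(3/\beta)$, $\eps:=x^{-1/3}$ and
$q:=\lceil(\gamma+\sqrt{2x})^2n/\Delta_n^2\rceil$. By Theorem~\ref{power} the
type II error on $\FF_n$ is at most $2\beta/3+o(1)$. Since
$\gamma=C_0\alpha^{-1/2}x^{1/6}$, we have
$(1+\eps)(\gamma+\sqrt{2x})^2\le2\log(1/\beta)+C_\alpha x^{2/3}$. Now apply
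Proposition~\ref{level}.

It remains to find $\Delta_n$ in the two examples. Note that $mL$ increases and
$L$ decreases with $p$. In (a), (\ref{det}) and (\ref{SD}) give
$\Delta^2\ge2L(m-\Delta)$, hence
$$
\Delta\ \ge\ \sqrt{2mL}-L\ \ge\ (1-o(1))\sqrt{2nh\log(1/h)} .
$$
An alternative with $p=h$ and equality in (\ref{det}) has
$\Delta\le S\sqrt m\sim\sqrt{2nh\log(1/h)}$. So
$\Delta_n^2\sim2nh\log(1/h)$.

In (b), $m\ge\Delta\ge\sqrt{2mL}$ gives $m\ge2L$. Hence $m\ge(2-o(1))\log n$,
and then $\Delta\ge(2-o(1))\log n$. For each $\delta>0$ the alternative with
$m=(2+\delta)\log n$ and $w=n^{-2}$ eventually satisfies (\ref{RW}). So
$\Delta_n\sim2\log n$. $\hfill\Box$

\subsection{Proof of Theorem~\ref{fixed}}

For (a) take the windows of Section~\ref{scan} with $G=N/4$. Scan $(0,N]$ and
every window of length $g\ge nh$. The level is at most $\alpha$ by
(\ref{boole}). Since $\lam_g\le2\lam_*g/(nh)$ on these scales, the number of
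probes is at most
$C+C\sum_{g\ge nh}(N/g)\sqrt{\lam_g}=O(\sqrt{\lam_*}/h)$. For the power apply
Lemma~\ref{local} to $(0,N]$ if $m\ge N/32$, and otherwise to a window of length
in $(4m,8m]$ that contains $B$.

For (b) we construct a mixture of alternatives, not depending on the ranks,
under which the law of the probed order statistics is close to their null law
in total variation. The bound holds for every sequence of nonrandom choices of
the ranks. It is therefore uniform and covers random choices too. In this proof
$m,L,\lam$ denote the values at $p=h$, so $\lam=\lam_*\ra\infty$.

Add all multiples of $\lceil m\rceil$ to the ranks and replace $q$ by
$q+\lceil1/h\rceil$, which is still $o(\sqrt\lam/h)$. The ranks divide the $N$
spacings into at most $q+1$ groups, each of size at most $\lceil m\rceil$.
Choose $\omega\ra\infty$ so slowly that $\omega^2qh/\sqrt\lam\ra0$, and put
$\eta:=\omega/\sqrt\lam$ and $d:=\lceil\omega\eta m\rceil$. Then
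$$
\omega\eta\ra0,\qquad \eta\sqrt m\ra\infty,\qquad h=o(\eta),\qquad qd/n\ra0 .
$$
Define $r>1$ by $m\psi_r=L(1+\eta)^2$, where $\psi_r:=\psi(1/r)$. Consider an
alternative with this $r$ and with $h\le p\le(1+\eta)h$. By (\ref{logr}) and
since $\phi(t)/t$ decreases, it has
$$
S\ \ge\ (1-p)\sqrt m\,\phi(\log r)\ =\ (1-p)(1+\eta)\sqrt{2L}.
$$
So it eventually satisfies (\ref{det}) with $b_n:=\omega/3$.

\medskip
\noindent{\bf Reduction to independent spacings.} Let $\theta_1<\theta_2$ be
the ordered values of two independent uniform variables. Choose $I$ so that
$F_{r,I}$ maps it onto $[\theta_1,\theta_2]$. Then $F_{r,I}^{-1}$ has slope
proportional to $1/r$ on $[\theta_1,\theta_2]$ and to $1$ elsewhere. Generate
the sample as $X_i=F_{r,I}^{-1}(U_i)$ with independent uniform $U_i$. The pair
$\vartheta:=(j,M)$ is determined by the ranks of $\theta_1,\theta_2$ among the
$n+2$ uniform variables. It is thus uniform on $\{j,M\ge0,\ j+M\le n\}$ and
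independent of their $n+3$ spacings.

Consequently, given $\vartheta$ with $M\ge1$, the spacings of the sample are
distributed as $Y_i/\sum_{l=1}^NY_l$, where
$$
Y_i=\begin{cases}
E_i/r,& j+2\le i\le j+M,\\
E_i+E_i'/r,& i=j+1\mbox{ or }i=j+M+1,\\
E_i,&\mbox{otherwise},
\end{cases}
$$
and the $E_i,E_i'$ are independent standard exponential variables. Under $H_0$
the same representation holds with $Y_i=E_i$ for all $i$.

Our mixture is obtained by conditioning on
${\cal A}:=\{h\le\theta_2-\theta_1\le(1+\eta)h\}$. Let
${\cal A}':=\{m\le M\le(1+\eta)m\}$. Both events have probability
$(2+o(1))\eta h$. Given ${\cal A}$, the value $p=\theta_2-\theta_1$ is
asymptotically uniform on its range and $M-np=O_p(\sqrt m)=o_p(\eta m)$. So
$\Pr({\cal A}'\,|\,{\cal A})\ra1$, and we may condition on ${\cal A}'$ instead,
with an error $o(1)$ in total variation. Let $\pi$ be the law of $\vartheta$
given ${\cal A}'$.

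The probed order statistics are functions of the group sums of the $Y_i$. Let
$\Lambda_\vartheta$ be the likelihood ratio of these sums. It depends only on the
groups that meet $B$. Hence $\Lambda_\vartheta$ and $\Lambda_{\vartheta'}$ are
independent under $H_0$ unless $|j-j'|\le4m$, which has
$\pi\otimes\pi$-probability $O(h)$. By Lemma~\ref{second} it suffices to show
that
\begin{equation} \label{small}
\log\Lambda_\vartheta-L\ra-\infty\quad\mbox{in probability under the mixture.}
\end{equation}

\medskip
\noindent{\bf Proof of (\ref{small}):} With $\pi$-probability $1-O(qd/n)$ the
indices $j-7d+1,\ldots,j+d+1$ all lie in one group. Fix such a $\vartheta$. The
estimates below are uniform in it, and $d\le M-1$ for large $n$. Merge $7d$
variables from outside the bump and $d$ from inside it into
$$
Z:=\sum_{i=j-7d+1}^{j}Y_i+\sum_{i=j+2}^{j+d+1}Y_i .
$$
Let $\Lambda_\vartheta'$ be the likelihood ratio of $Z$ together with all the
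remaining $Y_i$. The group sums are functions of these variables, so
$\Ex_\vartheta(\Lambda_\vartheta/\Lambda_\vartheta')\le
\Ex_0\Lambda_\vartheta=1$. Hence
$\log\Lambda_\vartheta\le\log\Lambda_\vartheta'+O_p(1)$. Put $y:=1-1/r$, so that
$y^2\le2\psi_r$. There are three contributions to $\log\Lambda_\vartheta'$.

First, each of the $M-1-d$ remaining variables $E_i/r$ contributes
$\log r-yE_i$, which has mean $\psi_r$ and variance $y^2$. Their sum is
$(M-1-d)\psi_r+O_p(\sqrt L)$.

Second, each of the two boundary variables has likelihood ratio
$r\int_0^{Y_i}e^{-(r-1)u}du\le1+Y_i=O_p(1)$.

Third, $Z=8d-yd+O_p(\sqrt d)$. Its density under $P_\vartheta$ is bounded by the
maximum of the density of $\Gamma_{7d}$, hence by $C/\sqrt d$. By Stirling's
formula its null density at $Z$ is at least
$C^{-1}d^{-1/2}(8d/Z)\exp\{-8d\,\psi(Z/(8d))\}$. So its log likelihood ratio is
at most
$$
\frac{(Z-8d)^2}{8d}+O_p(1)\ \le\ \frac{y^2d}{4}+O_p(1)\ \le\
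\frac{d\,\psi_r}{2}+O_p(1).
$$

Adding the three contributions, we find for large $n$
\begin{align*}
\log\Lambda_\vartheta&\le(M-d/2)\psi_r+O_p(\sqrt L)\\
&\le L(1+\eta)^2(1+\eta-\omega\eta/2)+O_p(\sqrt L)
\ \le\ L-\omega\eta L/3+O_p(\sqrt L).
\end{align*}
Since $\omega\eta L\ge\omega^2\sqrt L$, this proves (\ref{small}). $\hfill\Box$

\subsection*{References}

\begin{description}
\item[]{\sc Arias-Castro, E.} (2012). Detecting a vector based on linear
measurements. {\sl Electron.\ J.\ Statist.\ \textbf{6}}, 547--558.
\item[]{\sc Arias-Castro, E., Donoho, D.L. and Huo, X.} (2005). Near-optimal
detection of geometric objects by fast multiscale methods.
{\sl IEEE Trans.\ Inform.\ Theory \textbf{51}}, 2402--2425.
\item[]{\sc Blanchard, G. and Geman, D.} (2005). Hierarchical testing designs
for pattern recognition. {\sl Ann.\ Statist.\ \textbf{33}}, 1155--1202.
\item[]{\sc Castro, R.M.} (2014). Adaptive sensing performance lower bounds for
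sparse signal detection and support estimation.
{\sl Bernoulli \textbf{20}}, 2217--2246.
\item[]{\sc Chan, H.P. and Walther, G.} (2013). Detection with the scan and the
average likelihood ratio. {\sl Statist.\ Sinica \textbf{23}}, 409--428.
\item[]{\sc D\"umbgen, L.} (1998). New goodness-of-fit tests and their
application to nonparametric confidence sets.
{\sl Ann.\ Statist.\ \textbf{26}}, 288--314.
\item[]{\sc D\"umbgen, L. and Spokoiny, V.G.} (2001). Multiscale testing of
qualitative hypotheses. {\sl Ann.\ Statist.\ \textbf{29}}, 124--152.
\item[]{\sc Fromont, M., Grela, F. and Le Gu\'evel, R.} (2021). Minimax and
adaptive tests for detecting abrupt and possibly transitory changes in a
Poisson process. arXiv:2106.04333.
\item[]{\sc Haupt, J., Castro, R.M. and Nowak, R.} (2011). Distilled sensing:
adaptive sampling for sparse detection and estimation.
{\sl IEEE Trans.\ Inform.\ Theory \textbf{57}}, 6222--6235.
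\item[]{\sc Kov\'acs, S., Li, H., Haubner, L., Munk, A. and B\"uhlmann, P.}
(2020). Optimistic search strategy: change point detection for large-scale data
via adaptive logarithmic queries. arXiv:2010.10194.
\item[]{\sc Kulldorff, M.} (1997). A spatial scan statistic.
{\sl Commun.\ Statist.\ Theory Meth.\ \textbf{26}}, 1481--1496.
\item[]{\sc Loader, C.R.} (1991). Large-deviation approximations to the
distribution of scan statistics. {\sl Adv.\ Appl.\ Prob.\ \textbf{23}},
751--771.
\item[]{\sc Meinshausen, N., Bickel, P. and Rice, J.} (2009). Efficient blind
search: optimal power of detection under computational cost constraints.
{\sl Ann.\ Appl.\ Statist.\ \textbf{3}}, 38--60.
\item[]{\sc Neill, D.B. and Moore, A.W.} (2004). A fast multi-resolution method
for detection of significant spatial disease clusters.
{\sl Adv.\ Neural Inform.\ Process.\ Syst.\ \textbf{16}}, 651--658.
\item[]{\sc R\'acz, M.Z. and Schiffer, B.} (2020). Finding a planted clique by
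adaptive probing. {\sl ALEA \textbf{17}}, 775--790.
\item[]{\sc Rivera, C. and Walther, G.} (2013). Optimal detection of a jump in
the intensity of a Poisson process or in a density with likelihood ratio
statistics. {\sl Scand.\ J.\ Statist.\ \textbf{40}}, 752--769.
\item[]{\sc Sharpnack, J. and Arias-Castro, E.} (2016). Exact asymptotics for
the scan statistic and fast alternatives.
{\sl Electron.\ J.\ Statist.\ \textbf{10}}, 2641--2684.
\item[]{\sc Walther, G.} (2010). Optimal and fast detection of spatial clusters
with scan statistics. {\sl Ann.\ Statist.\ \textbf{38}}, 1010--1033.
\item[]{\sc Walther, G.} (2022). Calibrating the scan statistic with
size-dependent critical values: heuristics, methodology and computation.
arXiv:2107.08296.
\item[]{\sc Walther, G. and Perry, A.} (2022). Calibrating the scan statistic:
finite sample performance versus asymptotics.
{\sl J.\ Roy.\ Statist.\ Soc.\ B \textbf{84}}, 1608--1639.
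\end{description}

\end{document}
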